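# Nearest Neighbour Score Estimators Need $nk\approx N$ on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a diffused dataset can be estimated by importance sampling $n$ training points from a proposal built on the $k$ nearest neighbours of the noisy input. In experiments, this is nearly as accurate as drawing $n$ exact posterior samples. We ask on which datasets it stays that accurate as the dataset size $N$ grows, and find that geometry is almost irrelevant. Up to logarithmic factors, the error integrated over noise levels is at least $\min\{1,N/(nk)\}$ on every dataset, and this bound is attained once $nk$ exceeds $N$. The lower bound survives retaining the source image or summing over the neighbours exactly. The error also need not average out during sampling. For log-concave data, fixed $n$ and $k\le N^{1-\epsilon}$, the estimated probability flow ODE sends all seeds to a single point as $N\to\infty$.

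## 1. Introduction

Diffusion and consistency models are trained on Monte Carlo estimates of the score function. For a dataset of $N$ points, the exact score is a posterior average over all $N$ of them. Standard training replaces this average with one posterior sample, while stable target fields (STF; Xu et al., 2023) use a reweighted random batch.

Niedoba et al. (2024) proposed a more informed estimator. They retrieve the $k$ nearest neighbours of the noisy input, build a proposal which follows the posterior on these points and is flat elsewhere, and draw $n$ importance samples. On CIFAR-10 the result is close to an oracle which draws $n$ exact posterior samples. Their analysis bounds the loss against this oracle by a ratio of normalizing constants. That ratio tends to one at both ends of the diffusion, but its size in between is left open.

This suggests a question: **which datasets let a small number of neighbours stand in for the posterior?** A bad dataset is easy to build. One would still expect some favourable structure, such as low intrinsic dimension, well separated points or a hierarchy of clusters, to make $k\ll N$ enough.

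We show that no such structure helps. On every dataset, the $n$ draws are worth at most $\max\{1,nk/N\}$ posterior samples, up to logarithms of $N$ and of the aspect ratio of the data. A matching guarantee holds once $nk$ exceeds $N$ by a logarithmic factor. Both bounds hold at finite $n$ and do not involve the dimension. The proof rests on an identity: integrated over noise levels, the variance carried by posterior weights of a given size is the same for all datasets.

We then extend the lower bound to two variants of the estimator, and note that a randomly perturbed index avoids it. Finally, we show that a search which is too small can make probability flow sampling collapse.

## 2. Background

Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct, with $N\ge2$. Write $\Delta$ and $\delta$ for the largest and smallest distances between two of them, and set

$$A=\Delta/\delta,\qquad \ell=80\,\log N\,\log(eA).$$

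Any set of distinct 8-bit images has $A\le255\sqrt d$.

At noise level $t$, the input is $z=x_I+tg$. The source index $I$ is uniform, and $g$ is an independent standard Gaussian. The posterior weights, mean, residuals and variance are

$$p_i\propto e^{-|z-x_i|^2/2t^2},\qquad \mu=\sum_ip_ix_i,\qquad f_i=x_i-\mu,\qquad v=\sum_ip_i|f_i|^2 .$$

The score is $(\mu-z)/t^2$, and the probability flow ODE (PF-ODE) is $dz/dt=(z-\mu)/t$ (Karras et al., 2022).

### 2.1. The Nearest Neighbour Estimator

Let $\mathcal K$ index the $k$ nearest neighbours of $z$, with ties broken by index. Let $p_{(k)}$ be the $k$th largest weight. The proposal of Niedoba et al. (2024) is

$$q_i=\frac{\max\{p_i,p_{(k)}\}}{\Lambda},\qquad \Lambda=\sum_i\max\{p_i,p_{(k)}\}.$$

Here $\Lambda$ is their ratio of normalizing constants. It satisfies

$$\max\{1,Np_{(k)}\}\le\Lambda\le\min\{1+Np_{(k)},\,N/k\}. \tag{1}$$

With $\omega_i=p_i/q_i\le\Lambda$ and independent draws $J_1,\dots,J_n\sim q$, the estimator is

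$$\hat\mu_{\rm KNN}=\frac{\sum_j\omega_{J_j}x_{J_j}}{\sum_j\omega_{J_j}}. \tag{2}$$

We write $\hat\mu_{\rm MC}$ for the average of $n$ independent posterior samples, and put $m=nk/N$.

### 2.2. Total Error

We measure an estimator by

$$\mathcal R(\hat\mu)=\int_0^\infty\mathbb E|\hat\mu-\mu|^2\,\frac{dt}{t^3},$$

where the expectation is over $z$ and the draws. This is the squared score error under the likelihood weighting of Song et al. (2021).

## 3. Posterior Weights Across Noise Levels

The variance of importance sampling is a weighted sum of the terms $p_i^2|f_i|^2$. For a nonnegative function $\phi$ of $(i,z,t)$, we therefore define

$$\Pi[\phi]=\int_0^\infty\mathbb E\sum_i\phi(i,z,t)\,p_i^2|f_i|^2\,\frac{dt}{t^3}.$$

When $\phi$ depends only on the weight $p_i$, the dataset drops out.

**Lemma 3.1.** *For every dataset and every measurable $h\ge0$,*

$$\Pi[h(p_i)]=\int_0^1h(u)\,\min\{(N-1)u,\,1-u\}\,du .$$

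*Proof.* See Appendix A.1. ∎

Taking $h(u)=1/u$ recovers the entropy formula of Guo et al. (2005):

$$\int_0^\infty\mathbb E v\,\frac{dt}{t^3}=\log N,\qquad\text{so}\qquad\mathcal R(\hat\mu_{\rm MC})=\frac{\log N}{n}. \tag{3}$$

We accordingly say that an estimator is *worth* $\log N/\mathcal R(\hat\mu)$ posterior samples.

For $1/N\ll a\ll1$, Lemma 3.1 assigns mass of order $a$ to weights of order $a$. A short list of points can carry only a part of order $a^2$.

**Lemma 3.2.** *Let $\mathcal K$ be any set of at most $k$ indices, chosen measurably from $(z,t)$. If $h\ge0$ vanishes outside $[1/N,1/2]$, then*

$$\Pi\big[\mathbf 1\{i\in\mathcal K\}\,h(p_i)\big]\le k\ell\,\sup_u u^2h(u).$$

*Proof.* See Appendix A.2. ∎

Let $\mathcal T_a=\{i\notin\mathcal K:\ a/2\le p_i\le a\}$. For $2/N\le a\le1/(8k\ell)$, the two lemmas give

$$\Pi[\mathbf 1\{i\in\mathcal T_a\}]\ \ge\ \frac a4-k\ell a^2\ \ge\ \frac a8. \tag{4}$$

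Every dataset thus passes through noise levels at which points outside the neighbour set have weight of order $1/(k\ell)$. The flat tail proposes each of them with probability at most $1/N$.

## 4. Estimator Performance

### 4.1. Analysis

The variance formula used by Niedoba et al. (2024) is a large-$n$ limit, and their Theorem 4.1 should be read in that limit. For example, take $n=1$, $k=2$ and three points, with $z$ midway between two close ones. The proposal is then uniform, however distant the third point is. We need a lower bound which is valid at every $n$.

**Lemma 4.1.** *Let $(w_j,\xi_j)$, $1\le j\le n$, be independent copies of a finitely supported pair $(w,\xi)\in(0,\infty)\times\mathbb R^d$ with $\mathbb Ew=1$. For $s\in\{1,2\}$,*

$$\mathbb E\frac{|\sum_j\xi_j|^2}{(\sum_jw_j)^s}\ \ge\ n\,\mathbb E\frac{|\xi|^2}{(w+n-1)^s}.$$

*Proof.* See Appendix A.3. ∎

With $s=2$, this bounds the mean squared error of any self-normalized importance sampler on a finite set. It is exact at $n=1$ and asymptotically exact as $n\to\infty$. Combining it with (4) gives our main result.

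**Theorem 4.2.** *The following hold for every dataset.*

*(a) If $n\ge1$ and $1\le k\le N/(16\ell)$, then*

$$\mathcal R(\hat\mu_{\rm KNN})\ \ge\ \frac1{1600}\min\Big\{1,\ \frac{N}{nk\,\ell}\Big\}.$$

*(b) If $2\le k\le N$ and $nk\ge1000\,N\log(NA)$, then*

$$\mathcal R(\hat\mu_{\rm KNN})\ \le\ \frac{17\,N\log N}{nk}.$$

*Proof.* See Appendix A.4. ∎

Where both parts apply, the estimator is worth $nk/N$ posterior samples up to logarithms, on the best dataset as on the worst. When $nk\le N/(16\ell)$, it is worth only $O(\log N)$ samples, even if $n$ and $k$ are both powers of $N$.

The loss is not an artifact of our weighting of noise levels. Comparing part (a) with (3), every dataset has a noise level at which the mean squared error of $\hat\mu_{\rm KNN}$ is at least

$$\frac{\min\{n,\ N/(k\ell)\}}{1600\log N}$$

times that of $\hat\mu_{\rm MC}$.

The CIFAR-10 configuration of Niedoba et al. (2024) has $nk/N\approx10$. The same $n$ and $k$ on ImageNet would give about $0.4$. Our constants are too large for numerical predictions at these sizes, but the theorem identifies the ratio which must be maintained as $N$ grows.

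### 4.2. Variants of the Estimator

Two modifications might be expected to help.

During training the source is known. Let $\hat\mu_{\rm SRC}$ be (2) with $J_1=I$ and the other $n-1$ indices drawn from $q$. This is STF with the nearest neighbour proposal.

Alternatively, one can sum over the neighbours exactly and sample only the remaining points. With $J_1,\dots,J_n$ independent and uniform outside $\mathcal K$, let

$$\hat\mu_{\rm SUM}=\frac{\sum_{i\in\mathcal K}p_ix_i+\frac{N-k}n\sum_jp_{J_j}x_{J_j}}{\sum_{i\in\mathcal K}p_i+\frac{N-k}n\sum_jp_{J_j}}.$$

**Theorem 4.3.** *The following hold for every dataset.*

*(a) For all $n$ and $k$,*

$$\log\frac{N}{nk\,\ell}-4\ \le\ \mathcal R(\hat\mu_{\rm SRC})\ \le\ \log N .$$

*In comparison, STF with a batch of $n$ distinct points has total error exactly $\log(N/n)$.*

*(b) If $\min\{n,\,N/(8k\ell)\}\ge16\sqrt{\log N}$, then*

$$\mathcal R(\hat\mu_{\rm SUM})\ \ge\ \frac1{2048}\min\Big\{1,\ \frac{N}{nk\,\ell}\Big\}.$$

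*Proof.* See Appendix A.5. ∎

By part (a), a search for $k$ neighbours gains no more than enlarging the STF batch by a factor $O(k\ell)$. If $nk\ell=N^{o(1)}$, then $\hat\mu_{\rm SRC}$ removes a vanishing fraction of the total error of the single-sample estimator.

### 4.3. A Perturbed Index

These bounds come from the flat tail. Known sampling techniques avoid them with a single search.

Draw independent standard exponentials $E_i$ once, and index the vectors $(x_i,|x_i|^2,\log E_i)\in\mathbb R^{d+2}$. Put $\lambda_i=e^{-|z-x_i|^2/2t^2}$. A maximum inner product search with query $(2z,-1,-2t^2)$ returns the $k$ indices with the smallest $E_i/\lambda_i$. This is the Gumbel index of Mussmann and Ermon (2016), here serving every $t$.

Next, as in Cohen and Kaplan (2007), regard $E_i/\lambda_i$ as the first arrival of a Poisson process of rate $\lambda_i$. Simulate the later arrivals of the retrieved points. The first $k$ arrivals among all $N$ processes involve only those points, and their labels are independent posterior samples.

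By (3), the average of these samples has total error $\log N/k$, in expectation over the index. Total error $\varepsilon$ therefore needs only $\log N/\varepsilon$ retrieved points. For fixed $\varepsilon<1/1600$, Theorem 4.2 forces $n+k$ to be at least of order $\sqrt{N/(\varepsilon\ell)}$ when $N/\ell$ is large. One caveat is that all queries share the $E_i$, so their errors are correlated.

## 5. Diffusion Sampling

A large error at each evaluation could be harmless for sampling if it averaged out over many solver steps. We therefore study the small-step limit of the sampler which redraws its batch at every step:

$$\frac{dz}{dt}=\frac{z-\bar\mu(z,t)}t. \tag{5}$$

Here $\bar\mu(z,t)$ is the mean of $\hat\mu_{\rm KNN}$ over its draws. Niedoba et al. (2024) found that on CIFAR-10, integrating with their estimator behaves like sampling the training set. For $nk\ll N$, the outcome can be very different.

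**Theorem 5.1.** *Let the data be independent draws from a distribution $P$ with a positive log-concave density on $\mathbb R^d$. Fix $n\ge1$, $T>0$, $\epsilon\in(0,1)$ and $C_0>0$. Suppose that $k\le N^{1-\epsilon}$, and that $t_N\to0$ with $t_N\ge N^{-C_0}$. For independent $X_j\sim P$, the function*

$$F(z)=\tfrac12\,\mathbb E\min_{j\le n}|z-X_j|^2$$

*has a unique minimizer $z_\star$. As $N\to\infty$, the solution of (5) satisfies $z(t_N)\to z_\star$ in probability, uniformly over $z(T)$ in any bounded set.*

*Proof.* See Appendix A.6. ∎

For Gaussian data, every seed is sent to the mean. Over a growing range of noise levels, the batch almost never contains a neighbour. The flow then moves toward the closest of $n$ random points, which amounts to gradient descent on $F$. The theorem holds $n$ and $d$ fixed and gives no rate, so it does not conflict with the CIFAR-10 experiment.

## 6. Related Work

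**Multi-Sample Score Estimators.** Xu et al. (2023) introduced self-normalized score targets, and Niedoba et al. (2024) introduced the proposal studied here. Yang et al. (2026) prove unbiasedness and a large-batch variance expansion for a source-retaining target at a fixed noise level. The change of measure behind source retention also appears in Cardoso et al. (2022). The variance bounds in these works depend on the posterior. Ours depend only on $n$, $k$, $N$ and $\log A$.

**Neighbours with a Sampled Tail.** Mussmann et al. (2017) showed that $nk\gtrsim N$ suffices to estimate softmax sums from the top $k$ terms and $n$ uniform samples. Theorem 4.2(b) is an analogue of their guarantee. Similar estimators are used for kernel densities (Karppa et al., 2022) and closed-form diffusion (Scarvelis et al., 2025; Yao and Paulin, 2026). The usual motivation is that real queries are far easier than the worst case. To our knowledge, it was not previously known that diffusion makes the worst-case scaling necessary on every dataset.

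**Importance Sampling and Martingales.** Agapiou et al. (2017) and Chatterjee and Diaconis (2018) relate the required sample size to divergences between target and proposal. Their results concern classes of test functions, whereas ours concern the posterior mean itself. Lemma 4.1 uses a standard Laplace transform device for self-normalized sums (Fuchs et al., 2002). Lemma 3.1 is an occupation time formula for the posterior martingale. Aldous and Shkolnikov (2013) study related model-free identities for winning probabilities in contests.

## 7. Conclusions

Up to logarithmic factors, the accuracy of the nearest neighbour score estimator is limited by $nk/N$ on every dataset, and this limit is attained for $nk$ above $N$. Far below that threshold, PF-ODE sampling can collapse to a point.

We have not determined the optimal logarithmic factors, and we give no upper bound on $\mathcal R(\hat\mu_{\rm KNN})$ when $nk<N$. It would also be useful to test the perturbed index of Section 4.3 in consistency training, where the correlation between queries may matter.

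## A. Proofs

### A.1. Proof of Lemma 3.1

Let $Y_\gamma=\gamma x_I+\beta_\gamma$, where $\beta$ is a standard Brownian motion independent of $I$. Then $Y_\gamma/\gamma$ has the law of $z$ at $t=\gamma^{-1/2}$. The posterior given the path up to time $\gamma$ is

$$p_i\propto\exp\big(\langle x_i,Y_\gamma\rangle-\gamma|x_i|^2/2\big),$$

which agrees with Section 2.

Itô's formula gives $dp_i=p_i\langle f_i,\,dY_\gamma-\mu\,d\gamma\rangle$. The innovation $Y_\gamma-\int_0^\gamma\mu$ is a Brownian motion in the filtration of $Y$ (see El Alaoui and Montanari, 2022). Hence $p_i$ is a bounded martingale whose quadratic variation grows at rate $p_i^2|f_i|^2$. It starts at $1/N$ and, since the points are distinct, tends to $\mathbf 1\{i=I\}$.

For $h$ continuous on $[0,1]$, set

$$H(y)=-\int_0^1\min\{y,u\}\,(1-\max\{y,u\})\,h(u)\,du .$$

Then $H''=h$ and $H(0)=H(1)=0$. Itô's formula and bounded convergence give

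$$\frac12\int_0^\infty\mathbb E\sum_ih(p_i)\,p_i^2|f_i|^2\,d\gamma=-NH(1/N).$$

Since $|d\gamma|/2=|dt|/t^3$, this is the claimed identity. Both sides integrate $h$ against finite measures, so it extends to all measurable $h\ge0$. ∎

### A.2. Proof of Lemma 3.2

Use the same pair $(I,g)$ for every $t$. Define

$$\zeta=\max_{j\ne I}\frac{\langle g,x_j-x_I\rangle_+}{|x_j-x_I|},\qquad B=\zeta^2+\log(2N).$$

A union bound gives $\Pr(\zeta^2>y)\le\frac N2e^{-y/2}$. Thus $\mathbb E\zeta^2\le2\log(N/2)+2$, and $\mathbb EB\le5\log N$.

Let $r_j=|x_j-x_I|/t$. Since $p_I\le1$,

$$\log p_j\le\log\frac{p_j}{p_I}\le\zeta r_j-\frac{r_j^2}2\le\zeta^2-\frac{r_j^2}4 .$$

Therefore

$$r_j^2\le4\big(\zeta^2+\log(1/p_j)\big). \tag{6}$$

The posterior has entropy at most $\log N$, so (6) gives $|\mu-x_I|^2/t^2\le\sum_jp_jr_j^2\le4B$.

Now suppose $1/N\le p_i\le1/2$. This has two consequences.

1. By (6), $r_i^2\le4B$. Hence $|f_i|^2\le\min\{16Bt^2,\Delta^2\}$.
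2. Some $j\ne I$ has $p_j\ge1/(2N)$. If $i\ne I$, take $j=i$. If $i=I$, the other weights sum to at least $1/2$. Applying (6) to this $j$ gives $t\ge t_0:=\delta/(2\sqrt B)$.

At most $k$ indices contribute at each $t$. The quantity in the lemma is therefore at most $k\sup_u u^2h(u)$ times

$$\mathbb E\left[\int_{t_0}^{At_0}16B\,\frac{dt}t+\int_{At_0}^\infty\Delta^2\,\frac{dt}{t^3}\right]=(16\log A+2)\,\mathbb EB\le\ell .\qquad∎$$

### A.3. Proof of Lemma 4.1

Let $W=\sum_jw_j$. For $s\in\{1,2\}$ we have $W^{-s}=\int_0^\infty y^{s-1}e^{-yW}dy$. By independence, each cross term in the expansion of $|\sum_j\xi_j|^2$ is nonnegative:

$$\mathbb E\frac{\langle\xi_1,\xi_2\rangle}{W^s}=\int_0^\infty y^{s-1}\,\big|\mathbb E\,\xi e^{-yw}\big|^2\,\big(\mathbb Ee^{-yw}\big)^{n-2}\,dy\ \ge\ 0 .$$

For a diagonal term, condition on $(w_1,\xi_1)$. The remaining weights have total mean $n-1$, so Jensen's inequality gives

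$$\mathbb E\frac{|\xi_1|^2}{W^s}\ge\mathbb E\frac{|\xi|^2}{(w+n-1)^s}.$$

Summing the $n$ diagonal terms proves the lemma. ∎

### A.4. Proof of Theorem 4.2

**Part (a).** Set $a=\min\{2n/N,\,1/(8k\ell)\}$. The assumption on $k$ gives $a\ge2/N$, so (4) applies.

If $i\in\mathcal T_a$, then $p_{(k)}\ge p_i\ge1/N$. By (1), $1/q_i=\Lambda/p_{(k)}$ lies in $[N,2N]$. Hence $\omega_i\le2Na\le4n$.

Apply Lemma 4.1 conditionally on $z$, with $s=2$, $w=\omega_J$ and $\xi=\omega_Jf_J$:

$$\mathbb E\big[|\hat\mu_{\rm KNN}-\mu|^2\mid z\big]\ \ge\ \sum_i\frac{n\,p_i^2|f_i|^2}{q_i(\omega_i+n-1)^2}\ \ge\ \frac N{25n}\sum_{i\in\mathcal T_a}p_i^2|f_i|^2 .$$

Integrating and using (4),

$$\mathcal R(\hat\mu_{\rm KNN})\ge\frac{Na}{200n}=\min\Big\{\frac1{100},\ \frac1{1600\,m\ell}\Big\}.$$

**Part (b).** Condition on $z$ and let $W=\sum_j\omega_{J_j}$. The vectors $\omega_{J_j}f_{J_j}$ are independent and centred. The event $W\ge n/4$ therefore contributes to the mean squared error at most

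$$\frac{16}n\sum_i\omega_ip_i|f_i|^2\le\frac{16\,v}m .$$

On the event $W<n/4$, use $|\hat\mu_{\rm KNN}-\mu|^2\le\sum_j|f_{J_j}|^2$. The hypothesis gives $n\ge2$. So on this event, for each $j$, the other $n-1$ weights sum to less than $(n-1)/2$. These weights are independent of $J_j$, have mean one and lie in $[0,N/k]$. By Chernoff's bound, such a small sum has probability at most $e^{-(n-1)k/(8N)}\le e^{-m/16}$. The event thus contributes at most

$$ne^{-m/16}\sum_iq_i|f_i|^2 .$$

Since $k\ge2$, we have $q_i\le p_i+p_{(2)}$. The two heaviest points are at least $\delta$ apart, so $v\ge p_{(2)}\delta^2/2$. Hence

$$\sum_iq_i|f_i|^2\le v+Np_{(2)}\Delta^2\le3NA^2v .$$

Using $n\le mN/2$ and $m\ge1000\log(NA)$, we obtain

$$\mathbb E\big[|\hat\mu_{\rm KNN}-\mu|^2\mid z\big]\le\Big(\frac{16}m+2m(NA)^2e^{-m/16}\Big)v\le\frac{17\,v}m .$$

Integrating with (3) completes the proof. ∎

### A.5. Proof of Theorem 4.3

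**Part (a).** Given $z$, the source has law $p$. The batch therefore has density $\omega_{J_1}$ with respect to $q^{\otimes n}$. The estimator is symmetric in the batch, so we may replace this density by $W/n$:

$$\mathbb E\big[|\hat\mu_{\rm SRC}-\mu|^2\mid z\big]=\mathbb E_{q^{\otimes n}}\frac{|\sum_j\omega_{J_j}f_{J_j}|^2}{nW}.$$

By Cauchy–Schwarz the right side is at most $v$, which gives the upper bound.

For $i\notin\mathcal K$ we have $q_i\le1/N$. By Lemma 4.1 with $s=1$, the right side is then at least

$$\sum_i\frac{p_i^2|f_i|^2}{p_i+(n-1)q_i}\ \ge\ \sum_{i\notin\mathcal K}\frac{p_i^2|f_i|^2}{p_i+n/N}.$$

We may assume the claimed lower bound is positive, so that $a:=1/(8k\ell)>1/N$. Apply Lemmas 3.1 and 3.2 to $h(u)=\mathbf 1\{1/N\le u\le a\}/(u+n/N)$, for which $\sup_u u^2h(u)\le a$. This gives

$$\mathcal R(\hat\mu_{\rm SRC})\ge\int_{1/N}^a\frac{1-u}{u+n/N}\,du-\frac18\ \ge\ \log\frac{Na}{2n}-a-\frac18\ \ge\ \log\frac1{m\ell}-4 .$$

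For STF, let $S$ be the unordered batch, consisting of the source and $n-1$ other distinct points chosen uniformly. Given $S$, the source is uniform on $S$. Thus $\hat\mu_{\rm STF}=\mathbb E[x_I\mid z,S]$, and orthogonality gives

$$\mathbb E|\hat\mu_{\rm STF}-\mu|^2=\mathbb E|x_I-\mu|^2-\mathbb E|x_I-\hat\mu_{\rm STF}|^2 .$$

Applying (3) to the full dataset and to $S$ yields $\log N-\log n$.

**Part (b).** Set $a=\min\{n/N,\,1/(8k\ell)\}$. The hypothesis says $Na\ge16\sqrt{\log N}$. In particular, (4) applies and $k\le N/2$.

Let $b=\sum_{i\in\mathcal K}p_if_i$, which satisfies $|b|^2\le v$. Then $\hat\mu_{\rm SUM}-\mu=\sum_j\xi_j/\sum_jw_j$, where

$$w_j=\sum_{i\in\mathcal K}p_i+(N-k)p_{J_j},\qquad\xi_j=b+(N-k)p_{J_j}f_{J_j},\qquad\mathbb Ew_j=1 .$$

If $J_j=i\in\mathcal T_a$, then $w_j+n-1\le2n$ and $|\xi_j|^2\ge\frac12(N-k)^2p_i^2|f_i|^2-v$. Also $|\mathcal T_a|\le2/a$. Lemma 4.1 gives

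$$\mathbb E\big[|\hat\mu_{\rm SUM}-\mu|^2\mid z\big]\ \ge\ \frac1{4n}\Big(\frac N4\sum_{i\in\mathcal T_a}p_i^2|f_i|^2-\frac{4v}{Na}\Big).$$

By (3) and (4),

$$\mathcal R(\hat\mu_{\rm SUM})\ge\frac1{4n}\Big(\frac{Na}{32}-\frac{4\log N}{Na}\Big)\ge\frac{Na}{256\,n},$$

which implies the claim. ∎

### A.6. Proof of Theorem 5.1

**Step 1: the limiting potential.** Let $r(z,u)$ be the radius of the ball about $z$ with $P$-mass $u$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $(z,r)\mapsto P(|X-z|\le r)$ is log-concave. Its superlevel sets are convex, and hence $r(\cdot,u)$ and $r(\cdot,u)^2$ are convex. Moreover,

$$F(z)=\frac12\int_0^1r(z,u)^2\,n(1-u)^{n-1}\,du,\qquad\mathbb E|z-X|^2=\int_0^1r(z,u)^2\,du .$$

So $F$ is convex. Suppose equality held in its midpoint inequality for two distinct points. Then equality would hold for $r(\cdot,u)^2$ for almost every $u$, and thus for the strictly convex function $\mathbb E|z-X|^2$. This is impossible, so $F$ is strictly convex. It also tends to infinity, so it has a unique minimizer, which we translate to $0$.

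For $t>0$, let $\nu(z,t)$ be the expected average of $X_1,\dots,X_n$ with weights proportional to $e^{-|z-X_j|^2/2t^2}$. Let $\nu(z,0)$ be the expectation of the $X_j$ nearest to $z$. For each $z$, the nearest point is almost surely unique. Dominated convergence then shows that $\nu$ is continuous on $\mathbb R^d\times[0,\infty)$ and that

$$\nabla F(z)=z-\nu(z,0).$$

Also $|\nu|\le M:=\mathbb E\max_j|X_j|$. Choose $R\ge M+1$ bounding the initial values, and let $\mathcal B$ be the closed ball of radius $R+1$ about $0$.

**Step 2: properties of the dataset.** Put $\rho=N^{-\epsilon/(2d)}$. Define $\nu_N$ like $\nu$, with the empirical distribution in place of $P$. With probability tending to one:

1. $\max_i|x_i|\le C\log N$, for a constant $C$.
2. Every $z\in\mathcal B$ has at least $k$ data points within distance $\rho$.
3. $|\nu_N-\nu|\le N^{-1/4}$ on $\mathcal B\times[t_N,T]$.

Property 1 follows from the exponential tails of log-concave densities.

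For property 2, cover $\mathcal B$ by polynomially many balls of radius $\rho/2$ centred in $\mathcal B$. Each has mass at least a constant times $N^{-\epsilon/2}$. Chernoff's bound shows that each contains at least $N^{1-\epsilon}$ points.

For property 3, note that under property 1, $\nu_N$ is within $O(\log N/N)$ of the corresponding average $U$ over $n$-element subsets of the data. The statistic $U$ is an average, over permutations of the data, of means of $\lfloor N/n\rfloor$ independent blocks. Each block's term is bounded by $\max_j|X_j|$, which has moments of all orders. The Marcinkiewicz–Zygmund inequality therefore gives $\mathbb E|U-\nu|^{2L}\le C_LN^{-L}$ for every $L\ge1$, uniformly in $(z,t)$. Under property 1, both $\nu_N$ and $\nu$ have Lipschitz constants polynomial in $N$ on $\mathcal B\times[t_N,T]$. A union bound over a net of polynomial size, with $L$ large, proves property 3.

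**Step 3: the drift.** Assume these three properties, and fix $(z,t)\in\mathcal B\times[t_N,T]$. Let $\theta(z,t)$ be the probability that no draw lies in $\mathcal K$. By (1) and property 2,

$$\sum_{i\in\mathcal K}q_i\le\frac{k\,p_{(1)}}{N\,p_{(k)}}\le N^{-\epsilon}e^{\rho^2/2t^2}.$$

Hence $1-\theta\le2nN^{-\epsilon}$ whenever $t\ge\rho$.

Given that no draw lies in $\mathcal K$, the draws are uniform outside $\mathcal K$ and are weighted in proportion to $p_i$. Their law is within total variation distance $nk/N$ of $n$ uniform draws. The conditional mean of $\hat\mu_{\rm KNN}$ is thus $\nu(z,t)+o(1)$, uniformly.

If some draw lies in $\mathcal K$, then $W\ge\Lambda$. Since $\omega_i=\Lambda\min\{1,p_i/p_{(k)}\}$, a draw at distance $y>\rho$ from $z$ has normalized weight at most $e^{-(y-\rho)^2/2t^2}$. Each draw therefore contributes at most $\rho+t$ to $|\hat\mu_{\rm KNN}-z|$.

In the time variable $\tau=\log(T/t)$, equation (5) becomes

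$$\frac{dz}{d\tau}=\theta\,\big(\nu(z,t)-z+\eta_1\big)+\eta_2, \tag{7}$$

where $\sup|\eta_1|=o(1)$ and

$$|\eta_2|\le(1-\theta)\,n(\rho+t)\le\max\{4n^2TN^{-\epsilon},\,2n\rho\}.$$

The range of $\tau$ has length $O(\log N)$, so $\int|\eta_2|\,d\tau=o(1)$.

**Step 4: convergence.** For large $N$, the first term of (7) does not increase $|z|$ when $|z|\ge R$. The trajectory therefore stays in $\mathcal B$, where (7) is valid.

Fix $r_0\in(0,1)$. By strict convexity and compactness, there is $c>0$ such that $\langle\nabla F(z),z/|z|\rangle\ge3c$ for all $z\in\mathcal B$ with $|z|\ge r_0$. Choose $t_1\in(0,T]$ so that $|\nu(z,t)-\nu(z,0)|\le c$ on $\mathcal B\times[0,t_1]$. For large $N$, whenever $t\le t_1$ and $|z|\ge r_0$,

$$\frac{d|z|}{d\tau}\le-c\,\theta+|\eta_2| .$$

We have $\theta\ge1/2$ for $t\in[\max\{\rho,t_N\},t_1]$, and the length of this interval in $\tau$ tends to infinity. So the trajectory enters the ball of radius $r_0$ during this interval. The same inequality then keeps $|z|\le r_0+o(1)$ down to $t_N$. All estimates are uniform in the initial value, and $r_0$ was arbitrary. ∎
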